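\documentclass{article}
\usepackage{a4,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cc}{\mathrm{cc}}
\newcommand{\dd}{\,\mathrm{d}}

\title{How many forward passes does \emph{in situ} fine-tuning need?\\
A sharp trade-off for monitored Optical Neural Networks\\ with bounded additive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optical Neural Networks (ONNs) are often trained \emph{in silico}, with injected noise, and then moved to a chip whose noise distribution is unknown. One can counter the mismatch by injecting more noise or by fine-tuning \emph{in situ}. We determine the trade-off between the two. We assume that the chip's noise is additive, independent of the signal and across passes, bounded by $a$ at each of $n$ sites, and dependent only along a known graph of bounded degree. Each forward pass reveals the noise at every site, and the biases can be set freely. The aim is that, on every input, the chip's output distribution, averaged over the randomness of fine-tuning, be close to that of the digital model.

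We prove that with $K$ passes the least sufficient level of training noise is of order $a\,n^{1/(2K+2)}$, in the worst case over networks, chips and inputs. Order $\log n$ passes are thus necessary and sufficient when the training noise is a large constant multiple of $a$. The upper bound changes only the biases and holds for every depth and activation function. The lower bound uses a ReLU network with one hidden layer and applies to every procedure, including adaptive retraining of all weights.

With training noise of order $a$, the two distributions can even be matched exactly, using $O(\log n)$ passes and $O(n)$ operations in expectation. For independent unbounded noise whose cumulants are close to Gaussian ones, polylogarithmically many passes give an approximate match.
\end{abstract}

\section{Introduction}

The energy cost of deep learning has renewed interest in analog hardware. Optical Neural Networks (ONNs) are a prominent candidate, because light can perform linear operations quickly and cheaply \cite{shen}. Such devices are noisy, however, and no two chips are noisy in the same way.

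An ONN is commonly trained \emph{in silico}: a digital model with injected noise is optimized, and its weights are copied to the chip. If the injected noise has the wrong distribution, the performance of the model may not carry over. One remedy is to inject more, or more varied, noise \cite{vant}, which can cost accuracy. Another is to continue training with forward passes on the chip \cite{wright}, which costs measurements on every device.

Kosmella, Stabile and Sanders \cite{kss} propose a light form of the second remedy. Their Gradient-Informed Fine-Tuning (GIFT) searches \emph{in situ} along one precomputed direction. Their guarantee is a strict decrease of the loss, of unspecified size, when model and chip both have Additive White Gaussian Noise (AWGN) at nearby levels. They suggest training with somewhat too much noise, and they hypothesize that fine-tuning can also repair fabrication errors and other kinds of noise. This raises three questions. Can fine-tuning remove the whole discrepancy when the noise distribution is unknown? How much excess training noise does that take? And how many forward passes?

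In this paper we answer these questions for bounded additive noise on chips with internal monitors. With $n$ noise sites and $K$ passes, the training noise has to exceed the chip's noise bound by a factor of order
\[
n^{1/(2K+2)}
\]
in the worst case, and this factor suffices. For $n=10^6$ the expression is $1000$ without fine-tuning, $10$ after two passes, and about $2$ after nine. The depth of the network and the size of its weights play no role. The constants in our bounds are large, so the results identify a scaling law and do not yet give a practical design.

\subsection{Summary of results}

We use the network $M(x,w,\bN)$ of \cite{kss}, recalled in Section~\ref{sec:model}. Here $x$ is the input, $w$ collects the weights and biases, and $\bN\in\R^n$ collects the additive noise terms. We call their indices $[n]=\{1,\dots,n\}$ \emph{sites}.

A \emph{chip} is a distribution $\nu$ of $\bN$, and each forward pass uses an independent copy of $\bN$. Let $G$ be a graph on $[n]$ with all degrees less than $D$. The class $\mathcal C(G,a)$ consists of the chips such that
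\begin{itemize}
\item $|N_i|\le a$ for all $i$; and
\item $(N_i)_{i\in S}$ and $(N_i)_{i\in S'}$ are independent whenever $S,S'$ are disjoint and no edge joins them.
\end{itemize}
The sites may have different distributions and nonzero means. The class therefore includes static offsets from fabrication and local correlations.

The digital model uses noise $\bY$ with a distribution $\lambda$ chosen by the practitioner. Its \emph{level} is $\max_i(\E Y_i^2)^{1/2}$.

A \emph{$K$-pass procedure} knows $w,\lambda,G,a$. It observes the noise vectors $\bN^{\{1\}},\dots,\bN^{\{K\}}$ of $K$ passes, which we call \emph{snapshots}, and returns possibly random parameters $w_f$. From the snapshots it can simulate any $K$ passes with adaptively chosen inputs and weights. So the definition covers GIFT and hybrid training, with each sample sent through the chip counted as a pass. The \emph{gap} of the procedure is
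\begin{equation}\label{eq:gap}
\mathrm{Gap}(w,\nu):=\sup_x\TV\bigl(M(x,w_f,\bN),\,M(x,w,\bY)\bigr),
\end{equation}
where $\bN\sim\nu$ is fresh and $\TV$ is the total variation distance between the two distributions. The first distribution includes the randomness of $w_f$.

Write $\mathcal J_\nu(w)$ for the expected loss under noise distribution $\nu$. For every data distribution and every loss with values in $[0,1]$, such as classification error,
\[
\bigl|\E\,\mathcal J_\nu(w_f)-\mathcal J_\lambda(w)\bigr|\le\mathrm{Gap}(w,\nu).
\]
If the gap is zero, then $\E\,\mathcal J_\nu(w_f)=\mathcal J_\lambda(w)$ for every nonnegative loss, including the $L_2$-loss of \cite{kss}.

\subsubsection{Result 1: The gap decays exponentially in the number of passes}

We train with a particular noise, which we call the \emph{dither}. Define probability densities on $\R$ and $\R^n$ by
\begin{equation}\label{eq:dither}
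\kappa(t)\propto\Bigl(\frac{\cosh 2-\cos(t/4)}{64+t^2}\Bigr)^2,
\qquad
\lambda_\tau(u):=\prod_{i=1}^n\frac1\tau\,\kappa\Bigl(\frac{u_i}\tau\Bigr).
\end{equation}
The level of $\lambda_\tau$ is at most $14\tau$.

Adding a fixed vector $\beta\in\R^n$ to the noise is equivalent to a change of the biases, which we denote by $w\oplus\beta$; see \eqref{eq:shift}. Our procedure draws one random offset $\bB$ and then keeps it fixed.

To describe its distribution, let $\overline S$ be the set $S\subseteq[n]$ together with its neighbors in $G$, and let $\cc(S)$ be the number of connected components of $S$. A sequence $\bS=(S_1,\dots,S_K)$ of possibly empty subsets of $[n]$ is a \emph{heap} if, for each $k\ge2$, every component of $S_k$ meets $\overline{S_{k-1}}$. With $e_i$ the $i$th unit vector, put
\[
\Delta_{i,k}f(u):=f\bigl(u-N_i^{\{k\}}e_i\bigr)-f(u)
\]
and
\begin{equation}\label{eq:rho}
\hat\rho:=\sum_{\text{heaps }\bS}\ \prod_{k=1}^K\Bigl((-1)^{\cc(S_k)}\prod_{i\in S_k}\Delta_{i,k}\Bigr)\lambda_\tau .
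\end{equation}
For $K=0$ this means $\hat\rho=\lambda_\tau$.

\begin{algorithm}[h]
\caption{Bias Offsets Sampled from Snapshots (BOSS)}
\begin{algorithmic}[1]
\Require A graph $G$, a scale $\tau$, a number of passes $K$
\State Train $w$ \emph{in silico} with noise $\lambda_\tau$, by any method
\State Record $K$ snapshots \emph{in situ}
\State Draw $\bB$ from the density \eqref{eq:rho}
\State Return $w_f=w\oplus\bB$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $K\ge0$, $\tau\ge128Da$ and $\nu\in\mathcal C(G,a)$. For all snapshots in $[-a,a]^n$, the function $\hat\rho$ is a probability density. For a fresh $\bN\sim\nu$ and every $w$, BOSS satisfies
\[
\mathrm{Gap}(w,\nu)\le\TV(\bB+\bN,\lambda_\tau)\le\sqrt n\,\Bigl(\frac{128Da}{\tau}\Bigr)^{K+1}.
\]
\end{theorem}

The proof is in Section~\ref{sec:upper}. The training does not depend on $\nu$, and the offset does not depend on $w$. A network is thus trained once for all chips in the class, and a chip is measured once for all networks.

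\subsubsection{Result 2: No procedure has a better exponent}

The following lower bound allows any training noise, with any dependence between sites. It also allows the procedure to know the network and to change all of its weights.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Consider the ReLU network with layer dimensions $d$--$d$--$1$, so that $n=3d+1$. Let $K\ge0$ and
\[
a\le s\le c\,a\,n^{1/(2K+2)}.
\]
For every $\lambda$ of level at most $s$ there are parameters $w$, with weight matrices over $\{0,\pm1\}$, for which the following holds. For every $K$-pass procedure there are a chip with independent sites bounded by $a$, an input $x$ and a label $y\in\{\pm1\}$ such that
\[
\Prob\bigl[yM(x,w,\bY)\le0\bigr]\le0.1
\qquad\text{and}\qquad
\Prob\bigl[yM(x,w_f,\bN)\le0\bigr]\ge0.4 .
\]
\end{theorem}

The hard input is chosen together with the chip, as \eqref{eq:gap} permits. Combining the two theorems gives our main result.

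\begin{corollary}\label{cor:sharp}
Fix an architecture with $n$ sites. Let $s^*$ be the infimum of the levels of those $\lambda$ for which some $K$-pass procedure has gap at most $1/4$ for all $w$ and all $\nu\in\mathcal C(G,a)$. There are absolute constants $c',C>0$ such that, for all $K\ge0$,
\[
s^*\le C\,D\,a\,n^{1/(2K+2)}
\]
for every architecture and activation function, while
\[
s^*\ge c'\,a\,n^{1/(2K+2)}
\]
for the ReLU architecture $d$--$d$--$1$ and every $G$.
\end{corollary}

Both statements are proved in Section~\ref{sec:lower}. For fixed $D$, and training noise a sufficiently large constant times $a$, the worst-case number of passes is therefore $\Theta(\log n)$.

\subsubsection{Result 3: The gap can be closed exactly, in linear time}

Although \eqref{eq:rho} has exponentially many terms, it can be sampled quickly. We count as one operation a step of real arithmetic, a memory look-up, an evaluation of $\kappa$, or a draw from $\kappa$ or from a uniform distribution.

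\begin{theorem}\label{thm:exact}
For every $D$ there is a constant $C_D$ such that the following hold for $\tau\ge C_Da$ and all $\nu\in\mathcal C(G,a)$.
\begin{enumerate}
\item[(i)] For every $K$, one can sample exactly from $\hat\rho$ with at most $C_Dn$ operations in expectation.
\item[(ii)] A version of BOSS that takes snapshots on demand achieves $\bB+\bN\sim\lambda_\tau$ exactly, so its gap is zero for every $w$. It uses at most $C_Dn$ operations in expectation, and more than $k$ passes with probability at most $2n8^{-k}$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:exact}. A Gaussian could not replace $\lambda_\tau$ in (ii). Indeed, if $N_i$ is uniform on $[-a,a]$, then the characteristic function of $B_i+N_i$ vanishes at $\pi/a$.

\subsubsection{Result 4: Misspecified AWGN}

The last result treats unbounded noise, as in \cite{kss}. The practitioner keeps an AWGN model, and the added dither is proportional to the misspecification only.

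\begin{theorem}\label{thm:awgn}
Let $s_0\ge0$, $\delta>0$ and $0<\varepsilon\le1/2$. Suppose that the $N_i$ are independent and have moment generating functions that are finite near zero. Suppose also that, for all $i$ and all $j\ge1$, the $j$th cumulants of $N_i$ and of $\mathcal N(0,s_0^2)$ differ by at most $(j-1)!\,\delta^j$. Let $\lambda=\mathcal N(0,s_0^2I)*\lambda_{10\delta}$. Then one procedure, which changes only the biases, has gap at most $\varepsilon$ for all such chips and all $w$. It uses at most $C\log^{12}(n/\varepsilon)$ passes, where $C$ depends only on $s_0/\delta$.
\end{theorem}

The hypothesis holds for AWGN at any level $s_t$ with $|s_t^2-s_0^2|\le\delta^2$. It also holds for AWGN at level $s_0$ plus independent centered uniform or Laplace noise of standard deviation at most $\delta$. The proof is in Appendix~\ref{app:awgn}. We do not claim that the exponent $12$ is optimal.

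\subsubsection{Conceptual explanation of Theorems \ref{thm:upper} and \ref{thm:lower}}

A few snapshots cannot identify $\nu$. BOSS only needs an estimate of the inverse of convolution by $\nu$ whose \emph{bias} is small, because the random error of the estimate becomes part of the dither.

\begin{example}
If $G$ has no edges, then \eqref{eq:rho} becomes
\[
\hat\rho=\prod_{i=1}^n\bigl(1-\Delta_{i,1}+\Delta_{i,1}\Delta_{i,2}-\dots+(-1)^K\Delta_{i,1}\cdots\Delta_{i,K}\bigr)\lambda_\tau .
\]
Adding the noise $N_i$ acts on densities as $1+\bar\Delta_i$, where $\bar\Delta_i=\E\Delta_{i,1}$. Since the passes are independent, $\bB+\bN$ has density
\[
\prod_{i=1}^n\bigl(1-(-\bar\Delta_i)^{K+1}\bigr)\lambda_\tau .
\]
Each difference contributes a factor of order $a/\tau$, and the errors of the $n$ sites add in quadrature. The gap is therefore at most of order $\sqrt n\,(Ca/\tau)^{K+1}$.
\end{example}

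With dependent noise the inverse no longer factorizes. Nor is it close to the identity, since its size can be exponential in $n$. The main work is to show that it is nevertheless a small perturbation at each single site, for every realization of the snapshots.

For the lower bound we build two populations of chips and inputs. They produce exactly the same snapshots and noisy inputs, so no fine-tuned chip can tell them apart. Their clean input distributions differ by a finite difference of order $K+1$, which the digital model detects unless its noise is large.

\subsection{Related literature}

\paragraph{Transfer to analog hardware.}
Vadlamani, Englund and Hamerly \cite{vadlamani} train once and transfer the result to interferometer meshes with static component errors. Their idea of training on a device that the actual chips can imitate is the closest precursor of ours. Here the errors are random, their distribution is unknown, and the measurements are counted. Wang et al.\ \cite{vant} randomize the variance of the training noise, and Gao and Zheng \cite{lcap} infer a chip's correction from a few output probes. Both studies are empirical. GIFT \cite{kss} uses only the chip's output, so it needs less access than BOSS. We know of no earlier matching bounds that relate training noise to the number of passes.

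\paragraph{Converting one noise into another.}
Comparing location experiments by convolution is classical \cite{torgersen}. Lou, Bresler and Pananjady \cite{lou} convert known uniform, Erlang and Laplace noise into other noise by signed kernels and rejection sampling. That heavy-tailed smoothing can make a signed measure positive goes back to Ruzsa and Sz\'ekely \cite{ruzsa}; see also \cite{pomatto}. Densities with compactly supported characteristic functions, such as $\kappa$, are familiar from quantization theory \cite{widrow}. Geometric series are a standard tool in deconvolution \cite{kaiser} and in bias reduction \cite{koltchinskii}. Theorem~\ref{thm:exact}(ii) is a relative of the Bernoulli factory \cite{keane}, which also samples exactly from a function of an unknown distribution.

\paragraph{Techniques for dependence and for lower bounds.}
Lemma~\ref{lem:inverse} is a truncated form of the inversion formula of Cartier and Foata \cite{cartier}, in Viennot's language of heaps \cite{viennot}. We estimate each layer of a heap from its own snapshot. Lemma~\ref{lem:polymer} is Dobrushin's induction for polymer models \cite{dobrushin}, and Lemma~\ref{lem:positive} follows the same pattern. A different comparison of locally dependent fields with product measures, in the stochastic order, is due to Liggett, Schonmann and Stacey \cite{lss}. Anand and Jerrum \cite{anand} use subcritical recursions for exact sampling. Our lower bound uses two priors with matching moments, as in \cite{lepski}.

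\section{Preliminaries}

\subsection{Modeling Optical Neural Networks}\label{sec:model}

Let $d_0,\dots,d_L$ be the layer dimensions, $\sigma$ a measurable activation function, and $w=(W^{(\ell)},b^{(\ell)})_{\ell=1}^L$. Following \cite{kss}, put
\begin{align*}
A^{(0)}&=x+N^{\mathrm a,(0)},\\
A^{(\ell)}&=\sigma\bigl(W^{(\ell)}A^{(\ell-1)}+b^{(\ell)}+N^{\mathrm w,(\ell)}\bigr)+N^{\mathrm a,(\ell)},\qquad 1\le\ell<L,\\
M(x,w,\bN)&=W^{(L)}A^{(L-1)}+b^{(L)}+N^{\mathrm w,(L)}.
\end{align*}
There are $n=d_0+2(d_1+\dots+d_{L-1})+d_L$ sites. For $\beta\in\R^n$, indexed like $\bN$, let $w\oplus\beta$ have the same matrices as $w$ and the biases $b^{(\ell)}+\beta^{\mathrm w,(\ell)}+W^{(\ell)}\beta^{\mathrm a,(\ell-1)}$. Comparing the arguments of $\sigma$ layer by layer gives
\begin{equation}\label{eq:shift}
M(x,w\oplus\beta,\bN)=M(x,w,\bN+\beta).
\end{equation}
Hence a procedure that returns $w\oplus\bB$ has gap at most $\TV(\bB+\bN,\lambda)$.

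\subsection{Modeling physical limitations}

The noise is independent of $x$ and $w$, and the matrices and activation function are implemented exactly. Unlike \cite{kss}, we do not confine the biases to a box. Snapshots require monitors that read the signal after each noise site. Three relaxations are immediate.

\paragraph{Noisy monitors.}
Suppose each snapshot is corrupted by independent readout noise with an unknown distribution in $\mathcal C(G,a)$, and that one extra sample of the readout noise alone is available. Run BOSS with bound $2a$ and add that sample to $\bB$. The guarantees then apply to the sum of the two noises.

\paragraph{No monitors.}
If the sites are independent and identically distributed, a pass with $W^{(L)}=0$ and $b^{(L)}=0$ yields $d_L$ noise samples at the output. Theorem~\ref{thm:exact} looks up $O(n)$ snapshot entries in expectation. So $O(1+n/d_L)$ ordinary passes suffice in expectation.

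\paragraph{Rare large values.}
If $\Prob[|N_i|>a]\le p$ for all $i$, clip the snapshots to $[-a,a]$. Clipping preserves the independence condition, so the bound of Theorem~\ref{thm:upper} increases by at most $np$.

\subsection{Modeling \emph{in silico} training noise}

We make no assumption on the training algorithm. We use only the following properties of the dither, which are proved in Appendix~\ref{app:dither}.

\begin{lemma}\label{lem:dither}
The density $\kappa$ is positive and smooth, and $\int t^2\kappa(t)\dd t\le14^2$. For all $j\ge0$ and $t,u\in\R$,
\[
|\kappa^{(j)}(t)|\le\kappa(t),\qquad \kappa(t-u)\le3(1+|u|)^4\kappa(t).
\]
\end{lemma}

\section{Analysis of BOSS}

By \eqref{eq:shift}, it suffices to study $\bB+\bN$. We may therefore rescale so that $\tau=1$. Throughout this section $\lambda=\lambda_1$.

\subsection{Ideas behind BOSS}\label{sec:calculus}

We represent convolutions by power series. For a real series $q=\sum_\gamma q_\gamma z^\gamma$ in $z_1,\dots,z_n$ and for $r>0$, let
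\[
\|q\|_r:=\sum_\gamma|q_\gamma|r^{|\gamma|},
\qquad
[q]_r:=\max_{v\in[n]}\sum_{\gamma:\,\gamma_v\ge1}|q_\gamma|r^{|\gamma|}.
\]
The first is a Banach algebra norm. The second measures the size of $q$ at a single site. For $U\subseteq[n]$, let $q|_U$ be the series obtained by setting $z_i=0$ for $i\notin U$.

Let $\mathcal X$ be the Banach space of smooth functions $f$ on $\R^n$ with finite norm $\sup_{\gamma,u}|\partial^\gamma f(u)|/\lambda(u)$. By Lemma~\ref{lem:dither}, $\lambda$ has norm one. Each $\partial_i$ has operator norm at most one on $\mathcal X$. So $q\mapsto q(-\partial)$ is an algebra homomorphism, and $q(-\partial)$ has norm at most $\|q\|_1$. Derivatives integrate to zero, so $\int q(-\partial)f=q(0)\int f$.

By Taylor's theorem, $e^{\langle\beta,z\rangle}$ acts on $\mathcal X$ as translation by $\beta$. Consequently
\[
\nu*f=m(-\partial)f,\qquad\text{where } m(z):=\E e^{\langle\bN,z\rangle}.
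\]
In the same notation, $\hat\rho=Q(-\partial)\lambda$ with
\[
Q:=\sum_{\text{heaps }\bS}q_{\bS},
\qquad
q_{\bS}:=\prod_{k=1}^K(-1)^{\cc(S_k)}\prod_{i\in S_k}\bigl(e^{z_iN_i^{\{k\}}}-1\bigr).
\]
We will show that $\E Q$ inverts $m$ up to degree $K$, and that $\log Q$, $\log\E Q$ and $\log m$ are small at each site.

\subsection{Why $\hat\rho$ is a suitable offset density}

\subsubsection{Heaps invert the noise}

\begin{lemma}\label{lem:inverse}
For $\nu\in\mathcal C(G,a)$, the series $m\,\E Q-1$ has no terms of degree at most $K$.
\end{lemma}

\begin{proof}
Put $\mu_S=\E\prod_{i\in S}(e^{z_iN_i}-1)$, so that $m|_U=\sum_{T\subseteq U}\mu_T$. The independence condition makes $\mu_S$ multiplicative over the components of $S$. We claim that, for every $V\subseteq[n]$,
\begin{equation}\label{eq:ie}
m|_{[n]\setminus V}=\sum_{S:\text{ every component of $S$ meets }V}(-1)^{\cc(S)}\mu_S\; m|_{[n]\setminus\overline S}.
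\end{equation}
Expand the last factor. A given $\mu_T$ then occurs once for each subfamily of the components of $T$ that meet $V$, with sign given by the parity of that subfamily. These signs sum to zero unless $T\cap V=\emptyset$. This proves \eqref{eq:ie}.

Start with $V=[n]$, for which the left side is $1$, and apply \eqref{eq:ie} $K+1$ times. We obtain
\[
1=\sum_{\text{heaps }(S_1,\dots,S_{K+1})}\Bigl(\prod_{k=1}^{K+1}(-1)^{\cc(S_k)}\mu_{S_k}\Bigr)\,m|_{[n]\setminus\overline{S_{K+1}}}.
\]
Since the snapshots are independent, the terms with $S_{K+1}=\emptyset$ sum to $m\,\E Q$. In every other term all $K+1$ sets are nonempty, so all its monomials have degree at least $K+1$.
\end{proof}

\subsubsection{Smallness at each site implies positivity}

\begin{lemma}\label{lem:positive}
Let $\Phi(0)=0$ and $[\Phi]_2\le1/4$. For $U\subseteq[n]$ put $\rho_U:=(e^{\Phi}|_U)(-\partial)\lambda$. Then:
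\begin{enumerate}
\item[(i)] Each $\rho_U$ is a positive probability density.
\item[(ii)] Let $h_{U,v}:=\rho_U/\rho_{U\setminus\{v\}}$. Under $\rho_{[n]}$, the conditional density of $u_v$ given $u_1,\dots,u_{v-1}$ is $h_{[v],v}(u)\,\kappa(u_v)$.
\item[(iii)] $\TV(\rho_{[n]},\lambda)\le\sqrt n\,[\Phi]_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta=e^{[\Phi]_2}-1$. Then $\eta\le1/3$ and $\eta\le\sqrt2\,[\Phi]_2$. Write $|\gamma|_U=\sum_{i\in U}\gamma_i$. We prove by induction on $|U|$ that
\begin{equation}\label{eq:tame}
\rho_U>0\qquad\text{and}\qquad|\partial^\gamma\rho_U|\le2^{|\gamma|_U}\rho_U\quad\text{for all }\gamma.
\end{equation}
For $U=\emptyset$ this is Lemma~\ref{lem:dither}.

Let $v\in U$ and $V=U\setminus\{v\}$. Then $\rho_U=\rho_V+g(-\partial)\rho_V$, where $g=\exp(\Phi|_U-\Phi|_V)-1$ satisfies $\|g\|_2\le\eta$. The induction hypothesis gives
\[
|\partial^\gamma g(-\partial)\rho_V|\le\sum_{\gamma'}|g_{\gamma'}|\,2^{|\gamma|_V+|\gamma'|}\rho_V\le\eta\,2^{|\gamma|_V}\rho_V .
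\]
Taking $\gamma=0$ shows that $|h_{U,v}-1|\le\eta$, and hence that $\rho_U>0$. For general $\gamma$ we get
\[
|\partial^\gamma\rho_U|\le\frac{1+\eta}{1-\eta}\,2^{|\gamma|_V}\rho_U\le2^{|\gamma|_V+1}\rho_U .
\]
If $|\gamma|_U>0$, choose $v\in U$ with $\gamma_v\ge1$ to obtain \eqref{eq:tame}. If $|\gamma|_U=0$, note that $\rho_U$ is a function of $(u_i)_{i\in U}$ times $\prod_{i\notin U}\kappa(u_i)$, and apply Lemma~\ref{lem:dither}. This completes the induction. Since $\int\rho_U=e^{\Phi(0)}=1$, part (i) follows.

Integrating over $u_i$ removes every term that contains $\partial_i$. So $\rho_{[n]}$ and $\rho_{[v]}$ have the same marginal on the first $v$ coordinates, which gives (ii).

Finally, with $h=h_{[v],v}$, the conditional relative entropy of coordinate $v$ satisfies
\[
\int h\log h\;\kappa\dd u_v\le\int h(h-1)\kappa\dd u_v=\int(h-1)^2\kappa\dd u_v\le\eta^2 .
\]
The chain rule and Pinsker's inequality give $\TV(\rho_{[n]},\lambda)\le\eta\sqrt{n/2}$, which implies (iii).
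\end{proof}

\subsubsection{Local dependence implies smallness at each site}

We use the standard fact that a graph of maximum degree at most $D'$ has at most $(eD')^{j-1}$ connected vertex sets of size $j$ containing a given vertex \cite[Lemma~2.1]{borgs}.

\begin{lemma}\label{lem:polymer}
Let $\Gamma$ be a finite graph with all degrees less than $3D$. For each nonempty connected vertex set $C$, let $q_C$ be a series with $\|q_C\|_r\le(60D)^{-|C|}$. For a vertex set $U$ put
\[
Z_U:=\sum_{S\subseteq U}\ \prod_{C\text{ component of }S}q_C .
\]
Then every $Z_U$ is invertible. If $v\in U$, $k\ge1$, and $q_C=0$ whenever $v\in C$ and $|C|<k$, then
\[
\bigl\|Z_U/Z_{U\setminus\{v\}}-1\bigr\|_r\le\frac{5^{1-k}}{36D}.
\]
\end{lemma}

\begin{proof}
We use induction on $|U|$, starting from $Z_\emptyset=1$. Splitting off the component that contains $v$ gives
\[
\frac{Z_U}{Z_{U\setminus\{v\}}}-1=\sum_{C:\,v\in C\subseteq U}q_C\,\frac{Z_{U\setminus\overline C}}{Z_{U\setminus\{v\}}},
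\]
where $\overline C$ is taken in $\Gamma$. The last ratio telescopes into at most $3D|C|$ factors $Z_{U'\setminus\{v'\}}/Z_{U'}$ with $|U'|<|U|$. The induction hypothesis always applies with $k=1$, so this ratio has norm at most
\[
\bigl(1-\tfrac1{36D}\bigr)^{-3D|C|}\le(4/3)^{|C|}.
\]
The norm of the sum is therefore at most
\[
\sum_{j\ge k}(3eD)^{j-1}(45D)^{-j}\le\frac1{45D}\sum_{j\ge k}5^{1-j}=\frac{5^{1-k}}{36D}.
\]
This is less than one, so $Z_U$ is invertible too.
\end{proof}

\subsection{Formal guarantees for BOSS}

\subsubsection{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

Let $r=1/(64Da)$. Since $\tau=1$, we have $r\ge2$. For $|t|\le a$,
\begin{equation}\label{eq:small}
\|e^{tz_i}-1\|_r\le e^{1/(64D)}-1\le\frac1{60D}.
\end{equation}

Define a graph $\Gamma$ on $[n]\times[K]$ by joining distinct vertices $(i,k)$ and $(i',k')$ when $i'\in\overline{\{i\}}$ and $|k-k'|\le1$. Its degrees are less than $3D$. Identify a sequence $\bS$ with the vertex set $\{(i,k):i\in S_k\}$.

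A component of $S_k$ lies in the same $\Gamma$-component of $\bS$ as each element of $S_{k-1}$ that it contains or neighbors. Hence $\bS$ is a heap if and only if each of its $\Gamma$-components is a heap, and $q_{\bS}$ is multiplicative over these components. Set $q_C=0$ for connected sets $C$ that are not heaps. Then $Q=Z_{[n]\times[K]}$, and Lemma~\ref{lem:polymer} applies by \eqref{eq:small}.

A heap that contains $(v,k)$ has nonempty layers $1,\dots,k$, and thus at least $k$ elements. Removing the vertices $(v,1),\dots,(v,K)$ one at a time therefore gives
\[
\frac{Q}{Q|_{[n]\setminus\{v\}}}=\prod_{k=1}^K(1+g_k),\qquad g_k(0)=0,\quad\|g_k\|_r\le\frac{5^{1-k}}{36}.
\]
The formal logarithm of the left side consists exactly of the terms of $\log Q$ that contain $z_v$. Since $\|\log(1+g)\|_r\le\|g\|_r/(1-\|g\|_r)$, we obtain
\[
[\log Q]_r\le\sum_{k\ge1}\frac{5^{1-k}}{35}=\frac1{28}.
\]
This holds for all snapshots in $[-a,a]^n$. By Lemma~\ref{lem:positive}(i), $\hat\rho$ is a probability density.

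Snapshot entries in different $\Gamma$-components of a set are independent. So $\E Q$ has the same form as $Q$, with $\E q_C$ in place of $q_C$, and the same argument gives $[\log\E Q]_r\le1/28$. Applying Lemma~\ref{lem:polymer} to $G$ and the series $\mu_C$ gives $[\log m]_r\le1/35$.

Let $\Psi=\log(m\,\E Q)$. Then $[\Psi]_r\le1/14$, and by Lemma~\ref{lem:inverse} all terms of $\Psi$ have degree at least $K+1$. Consequently
\[
[\Psi]_2\le(2/r)^{K+1}[\Psi]_r\le\tfrac1{14}(128Da)^{K+1}.
\]
The density of $\bB+\bN$ is $\nu*\E\hat\rho=e^{\Psi}(-\partial)\lambda$. Lemma~\ref{lem:positive}(iii) completes the proof. \qed

\subsubsection{Proof of Theorem \ref{thm:exact}}\label{sec:exact}

Take $C_D>128D$, and use the notation of Lemma~\ref{lem:positive} with $\Phi=\log Q$. We construct a bounded unbiased estimator of $h_{U,v}(u)$ and use it for rejection sampling.

\paragraph{A recursion.}
Fix the snapshots and a point $u$. For a heap $\bS$, define its footprint $P(\bS)=\bigcup_kS_k$, its size $|\bS|=\sum_k|S_k|$, and its weight
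\[
\omega_{\bS}:=\frac{(q_{\bS}(-\partial)\lambda)(u)}{\lambda(u)}.
\]
We have $|\omega_{\bS}|\le\|q_{\bS}\|_1\le(e^a-1)^{|\bS|}$. Since $\lambda$ is a product, the weight depends only on the coordinates in $P(\bS)$, and it is multiplicative over the components of $P(\bS)$. Also, $\rho_U/\lambda$ is the sum of the weights of all heaps with footprint in $U$.

Let $\mathcal H_j$ be the family of heaps of size $j$ whose footprint is connected, lies in $U$ and contains $v$. Splitting off the component of the footprint that contains $v$ gives
\begin{equation}\label{eq:rec}
h_{U,v}-1=\sum_{j\ge1}\sum_{\bS\in\mathcal H_j}\omega_{\bS}\,\frac{\rho_{U\setminus\overline{P(\bS)}}}{\rho_{U\setminus\{v\}}}.
\end{equation}
The last ratio is a product of at most $Dj-1$ factors $1/h_{U',v'}$ with $|U'|<|U|$.

For $\bS\in\mathcal H_j$, the set $\bS\cup(P(\bS)\times\{1\})$ is connected in $\Gamma$, contains $(v,1)$, and has at most $2j$ elements. So there is a constant $\alpha\ge1$, depending only on $D$, such that $|\mathcal H_j|\le\alpha^j$ and such that $\mathcal H_j$ can be listed, with its weights, in at most $\alpha^j$ operations. Only the first $j$ snapshots are involved.

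\paragraph{Two estimators.}
Let $p_j=(8\alpha D)^{-j}$. Define two routines that call each other, always with fresh randomness.
\begin{itemize}
\item $\mathsf H(U,v)$ selects the size $j\ge1$ with probability $p_j$. With the remaining probability, or if $\mathcal H_j$ is empty, it returns $0$. Otherwise it picks $\bS\in\mathcal H_j$ uniformly. It returns $|\mathcal H_j|\,\omega_{\bS}/p_j$, multiplied by one value $\mathsf I(U',v')$ for each factor $1/h_{U',v'}$ in \eqref{eq:rec}.
\item $\mathsf I(U,v)$ calls $\mathsf H(U,v)$ and obtains a value $t$. It returns $1$ if $t=0$, and $1-t\,\mathsf I(U,v)$ otherwise.
\end{itemize}
A call of $\mathsf H$ that selects $j$ causes at most $Dj$ new calls of $\mathsf I$, counting the possible repeated call. Each of these starts with one call of $\mathsf H$. The calls of $\mathsf H$ are thus dominated by a branching process with mean offspring
\[
\sum_jDj\,p_j\le\sum_jj8^{-j}<\tfrac12 .
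\]
The recursion terminates almost surely, after at most two calls of $\mathsf H$ in expectation. The expected work per call is bounded because $\sum_jp_j\alpha^j<1$.

Enlarge $C_D$ so that $\theta:=8\alpha^2D\,2^D(e^a-1)\le1/2$ whenever $a\le1/C_D$. Induction over the finite recursion tree shows that $|\mathsf H|\le1/2$ and $|\mathsf I|\le2$. Indeed, these bounds for the inner calls give $|\mathsf H|\le\theta^j\le1/2$ and $|\mathsf I|\le1+\frac12\cdot2$.

Next we claim that $\E\,\mathsf H(U,v)=h_{U,v}-1$ and $\E\,\mathsf I(U,v)=1/h_{U,v}$. Use induction on $|U|$. The first identity follows from \eqref{eq:rec} and the independence of the calls. The definition of $\mathsf I$ then gives $\E\,\mathsf I=1-(h_{U,v}-1)\,\E\,\mathsf I$, which is the second identity.

\paragraph{Sampling.}
For $v=1,\dots,n$ in turn, propose $u_v\sim\kappa$ and accept it with probability $(1+\mathsf H([v],v))/2$. Repeat until a proposal is accepted. Given $u_1,\dots,u_v$, acceptance has probability $h_{[v],v}(u)/2$. By Lemma~\ref{lem:positive}(ii), the output has density $\hat\rho$. Each proposal is accepted with probability at least $1/4$, so there are at most $8n$ calls of $\mathsf H$ in expectation. This proves (i), after enlarging $C_D$ again.

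\paragraph{Snapshots on demand.}
Run the same sampler with no limit on the number of layers of a heap, and take snapshot $k$ when it is first needed. The bounds on the estimators, the calls and the work did not depend on $K$, so they remain valid. The probability that some call selects a size larger than $k$ is at most
\[
8n\sum_{j>k}p_j\le2n8^{-k}.
\]
Outside this event, at most $k$ passes are used, and the run coincides with a run of the $k$-pass sampler. By Theorem~\ref{thm:upper},
\[
\TV(\bB+\bN,\lambda)\le2n8^{-k}+\sqrt n\,(128Da)^{k+1}\qquad\text{for every }k.
\]
Since $128Da<1$, letting $k\to\infty$ proves (ii). \qed

\section{Limits of \emph{in situ} fine-tuning}\label{sec:lower}

In this section $\lambda$ is arbitrary, $p=K+1$, and $\Delta_af(t)=f(t+a)-f(t)$.

\subsection{Two populations that look the same on the chip}

Let $E_0,\dots,E_p$ be independent, where $E_l=a$ with probability $l/p$ and $E_l=0$ otherwise. Given a sign $\pi\in\{\pm1\}$, draw an independent index $J$ with
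\[
\Prob_\pi[J=j]=2^{-p}\binom pj\bigl(1+\pi(-1)^j\bigr),\qquad0\le j\le p.
\]
Given $J=j$, a \emph{site of type $\pi$} has the noise distribution of $E_j$ and receives the input $X=\sum_{l\ne j}E_l$.

\begin{lemma}\label{lem:types}
Given $J$, let $N^{\{1\}},\dots,N^{\{K\}},N$ be independent samples of the site's noise, independent of $X$.
\begin{enumerate}
\item[(i)] The distribution of $(N^{\{1\}},\dots,N^{\{K\}},X+N)$ does not depend on $\pi$.
\item[(ii)] For every function $f$,
\[
\tfrac12\bigl(\E_+f(X)-\E_-f(X)\bigr)=c_p\,\Delta_a^pf(0),\qquad c_p:=\frac{p!}{(2p)^p}\ge(2e)^{-p}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Given $J=j$, the sum $X+N$ is independent of the $K$ readings and has the distribution of $\sum_lE_l$, whatever $j$ is. The probability of any sequence of readings is a polynomial in $j$ of degree at most $K<p$. The alternating sum $\sum_j(-1)^j\binom pj$ annihilates such polynomials. This proves (i).

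For (ii), note that $\E[f(X)\mid J=j]=\prod_{l\ne j}(1+l\Delta_a/p)f(0)$. In the partial fraction expansion
\[
\sum_{j=0}^p\binom pj\frac{(-1)^j}{t+j}=\frac{p!}{t(t+1)\cdots(t+p)},
\]
clear the denominators and put $t=1/\zeta$. This gives the polynomial identity
\[
\sum_{j=0}^p(-1)^j\binom pj\prod_{l\ne j}(1+l\zeta)=p!\,\zeta^p .
\]
Substitute $\zeta=\Delta_a/p$ and multiply by $2^{-p}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph{A test function.}
Let $R=100s$. Fix, once and for all, a smooth probability density $\psi$ supported in $[1,2]$. Define the Schwartz function
\[
\phi(t):=\mathrm{Re}\int\psi(\xi)\,\frac{e^{\mathrm i\xi t/R}}{(e^{\mathrm i\xi a/R}-1)^p}\dd\xi .
\]
Then
\begin{equation}\label{eq:signal}
\Delta_a^p\phi(t)=\int\psi(\xi)\cos(\xi t/R)\dd\xi\ge1-2t^2/R^2 .
\end{equation}

Since $a/R\le1/100$, we have $|e^{\mathrm i\xi a/R}-1|\ge a/(4R)$ for all complex $\xi$ within distance $1/2$ of $[1,2]$. By Cauchy's estimates, the function $\psi(\xi)\xi^2(e^{\mathrm i\xi a/R}-1)^{-p}$ and its first four derivatives are bounded by an absolute constant times $(4R/a)^p$. Four integrations by parts give
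\[
|\phi''(t)|\le\Lambda g(t),\qquad g(t):=\frac3{2R}\Bigl(1+\frac{|t|}R\Bigr)^{-4},\qquad\Lambda:=\frac{C_0}R\Bigl(\frac{4R}a\Bigr)^p,
\]
with an absolute constant $C_0$. The function $g$ is a probability density with second moment $R^2$. We also have $\phi(u)=\int\phi''(t)(u-t)_+\dd t$.

\paragraph{A random network.}
Draw independent triples $(t_i,\chi_i,v_i)$ for $i\in[d]$. Here $t_i\sim g$, the sign $\chi_i$ has conditional mean $\phi''(t_i)/(\Lambda g(t_i))$ given $t_i$, and $v_i$ is an independent uniform sign. Let $w$ be given by
\[
W^{(1)}=I,\qquad b^{(1)}=-(t_i)_{i\in[d]},\qquad W^{(2)}=(v_1,\dots,v_d),\qquad b^{(2)}=0 .
\]
Draw an independent uniform label $y\in\{\pm1\}$. Independently for each $i$, make input site $i$ a site of type $yv_i\chi_i$, with input $X_i$. All other sites of the chip are noiseless. This defines a random chip $\nu$ and a random input $x=(X_i)_{i\in[d]}$.

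\paragraph{The digital model finds the label.}
Let $\bY\sim\lambda$ be independent of all of this, and put $Y_i'=Y_i^{\mathrm a,(0)}+Y_i^{\mathrm w,(1)}$. Then $\E(Y_i')^2\le4s^2$ and
\[
yM(x,w,\bY)=\sum_iyv_i(X_i+Y_i'-t_i)_++y\sum_iv_iY_i^{\mathrm a,(1)}+yY^{\mathrm w,(2)} .
\]
Given $y$ and $\bY$, the terms of the first sum are independent. By Lemma~\ref{lem:types}(ii), $\E_\pi f(X)$ equals $\pi c_p\Delta_a^pf(0)$ plus a quantity that does not depend on $\pi$. That quantity drops out when we average over $v_i$. So the $i$th term has conditional mean
\[
c_p\int\frac{\phi''(t)}{\Lambda}\,\bigl[\Delta_a^p(\,\cdot-t)_+\bigr](Y_i')\dd t=\frac{c_p}\Lambda\,\Delta_a^p\phi(Y_i').
\]
Its unconditional second moment is at most $(pa+2s+R)^2$. The second sum has second moment at most $ds^2$, because the $v_i$ are independent uniform signs. Therefore
\[
yM(x,w,\bY)=\frac{c_p}\Lambda\sum_i\Delta_a^p\phi(Y_i')+\Xi,
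\]
where
\[
(\E\,\Xi^2)^{1/2}\le\sqrt d\,(pa+2s+R)+\sqrt d\,s+s\le2pR\sqrt d .
\]

By \eqref{eq:signal} and Markov's inequality, $\sum_i\Delta_a^p\phi(Y_i')<d/2$ with probability at most $16s^2/R^2=0.0016$. Chebyshev's inequality now gives
\[
\Prob\bigl[yM(x,w,\bY)\le0\bigr]\le0.0016+\frac{16p^2R^2\Lambda^2}{c_p^2\,d}\le0.0016+\frac{(C_1s/a)^{2p}}d
\]
for an absolute constant $C_1$. Since $n\le4d$ and $s\le c\,a\,n^{1/(2p)}$, the last term is at most $4(C_1c)^{2p}$. Choose $c$ so small that the total is at most $0.01$ for every $p\ge1$.

Now fix values of the triples for which the conditional error probability is at most $0.01$. This fixes $w$, without reference to any procedure.

\paragraph{The chip does not find the label.}
Take any $K$-pass procedure. The output $M(x,w_f,\bN)$ is a function of the snapshots, the procedure's own randomness, and the noisy input $x+N^{\mathrm a,(0)}$. By Lemma~\ref{lem:types}(i) and the independence of the sites given $y$, these are jointly independent of $y$. Hence $\Prob[yM(x,w_f,\bN)\le0]\ge1/2$.

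Let $\mathrm{err}_0$ and $\mathrm{err}_1$ be the error probabilities of model and chip given $(\nu,x,y)$. By Markov's inequality, $\Prob[\mathrm{err}_0>0.1]\le0.1$. Thus
\[
\E\bigl[\mathrm{err}_1\,\mathbf 1\{\mathrm{err}_0\le0.1\}\bigr]\ge0.4 ,
\]
and some $(\nu,x,y)$ has $\mathrm{err}_0\le0.1$ and $\mathrm{err}_1\ge0.4$. \qed

\subsection{Proof of Corollary \ref{cor:sharp}}

For the upper bound, apply Theorem~\ref{thm:upper} with $\tau=128Da\,(4\sqrt n)^{1/(K+1)}$, and recall that the level of $\lambda_\tau$ is at most $14\tau$.

For the lower bound, put $s=c\,a\,n^{1/(2K+2)}$. Chips with independent sites bounded by $a$ belong to $\mathcal C(G,a)$ for every $G$. If $s\ge a$, Theorem~\ref{thm:lower} gives a gap of at least $0.3$ at every level up to $s$, so $s^*\ge s$.

If $s<a$, take $w=0$ and a chip whose only noise is a uniform choice of $\pm a$ at the output site. Whatever $w_f$ is, the chip's output lies in $(-a,a)$ with probability at most $1/2$. A model of level $s'$ has its output there with probability at least $1-(s'/a)^2$. A gap of at most $1/4$ forces $s'\ge a/2>s/2$. So $c'=c/2$ works in both cases. \qed

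\section{Conclusion}

We have determined how excess training noise and \emph{in situ} measurements substitute for each other. For monitored ONNs with freely adjustable biases and bounded, additive, signal-independent noise on a known graph of bounded degree, the contributions are:
\begin{itemize}
\item With $K$ passes, the least sufficient level of training noise is of order $a\,n^{1/(2K+2)}$ in the worst case. Changing the biases attains this order, and changing all weights cannot improve it.
\item With training noise of order $a$, logarithmically many passes and linear work, both in expectation, make the chip's expected loss equal to the \emph{in silico} loss.
\end{itemize}
Theorem~\ref{thm:awgn} gives an approximate counterpart for independent noise near an AWGN model.

The guarantees are averages over the fine-tuning, and we have not tested BOSS in simulation. The lower bound concerns worst-case inputs. Whether fewer passes suffice on average over one known data distribution remains open. So do the best constants, the dependence on $D$, and the cases of an unknown graph and of signal-dependent noise.

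\appendix
\section{Technical details}

\subsection{Proof of Lemma \ref{lem:dither}}\label{app:dither}

For real $y$ put $z=-2+\mathrm iy$ and $g(y)=\int_0^1e^{zt}\dd t=(e^z-1)/z$. Then
\[
|g(y)|^2=2e^{-2}\,\frac{\cosh2-\cos y}{4+y^2},
\]
so $\kappa(t)$ is proportional to $|g(t/4)|^4$. For $j\ge1$, integration by parts gives
\[
|zg^{(j)}(y)|=\Bigl|e^z-\int_0^1jt^{j-1}e^{zt}\dd t\Bigr|\le e^{-2}+\int_0^1e^{-2t^{1/j}}\dd t\le e^{-2}+\frac{1-e^{-2}}2 .
\]
The right side is less than $1-e^{-2}\le|zg(y)|$, so $|g^{(j)}|\le|g|$. Leibniz's rule for the four factors of $g^2\bar g^2$ produces $4^j$ terms, and the scaling by $1/4$ produces a factor $4^{-j}$. Hence $|\kappa^{(j)}|\le\kappa$.

The ratio of the largest to the smallest value of $(\cosh2-\cos y)^2$ is $\coth^4(1)<3$. The density proportional to $(64+t^2)^{-2}$ has second moment $64$. So $\kappa$ has second moment at most $192<14^2$. The last inequality of the lemma follows from the same ratio bound and
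\[
\sqrt{64+t^2}\le(1+|u|)\sqrt{64+(t-u)^2}.\tag*{\qed}
\]

\subsection{Proof of Theorem \ref{thm:awgn}}\label{app:awgn}

Rescale so that $10\delta=1$. Below, $C$ denotes constants that depend only on the rescaled $s_0$. We treat each site separately, so we use Section~\ref{sec:calculus} in dimension one. Let $N$ be the noise of the site and $F$ its distribution function.

\paragraph{The operator to invert.}
The cumulant series of $N$ is $s_0^2z^2/2+\varphi(z)$, where $\|\varphi\|_1\le\sum_{j\ge1}10^{-j}=1/9$. Its exponential is the moment series of $N$, which therefore converges at $z=\pm1$. Summing the even terms gives $\E\cosh N\le C$. In particular $\Prob[|N|\ge t]\le Ce^{-t}$.

Let $T_u=e^{-u\partial}$ be translation by $u$, and let $P=e^{-s_0^2\partial^2/2}$. On $\mathcal X$ we have $\|P\|\le C$, and $\|T_u\|\le3(1+|u|)^4$ by Lemma~\ref{lem:dither}. The inverse $P^{-1}$ is convolution with $\mathcal N(0,s_0^2)$. The operator $V:=P\,\E T_N=e^{\varphi}(-\partial)$ satisfies
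\[
\|1-V\|\le e^{1/9}-1<1/8 .
\]

\paragraph{The procedure.}
Split the site's readings into $H$ batches of size $J$. Let $F_l$ be the empirical distribution function of batch $l$, and put
\[
V_l:=P\int T_u\dd F_l(u),\qquad\tilde\rho:=\sum_{h=0}^H(1-V_1)\cdots(1-V_h)\,\kappa .
\]
Each $V_l$ preserves integrals, so $\int\tilde\rho=1$. Draw the site's offset $B$ from $\tilde\rho$ if $\tilde\rho\ge0$, and from $\kappa$ otherwise.

\paragraph{The bias.}
The batches are independent, so $\E\tilde\rho=\sum_{h\le H}(1-V)^h\kappa$. Convolving with the distribution of $N$ gives
\[
P^{-1}V\,\E\tilde\rho=P^{-1}\kappa-P^{-1}(1-V)^{H+1}\kappa .
\]
This is within $8^{-H}$ of the target density $P^{-1}\kappa$ in $L^1$.

\paragraph{Positivity.}
If $\|V_l-V\|\le1/8$ for all $l$, then $\|1-V_l\|\le1/4$ and $\tilde\rho\ge\frac23\kappa$. Integration by parts gives
\[
\|V_l-V\|=\Bigl\|P\,\partial\int T_u\,\bigl(F_l(u)-F(u)\bigr)\dd u\Bigr\|\le C\int(1+|u|)^4|F_l(u)-F(u)|\dd u .
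\]
We use the Marcinkiewicz--Zygmund inequality in this form: for $p\ge2$, the mean of $J$ independent copies of a centered variable $Z$ has $L^p$-norm at most an absolute constant times $\sqrt{p/J}\,\|Z\|_{L^p}$. For $Z=\mathbf 1\{N\le u\}-F(u)$, the tail bound gives $\|Z\|_{L^p}\le Ce^{-|u|/p}$. By Minkowski's inequality, the $L^p$-norm of $\|V_l-V\|$ is at most
\[
C\sqrt{p/J}\int(1+|u|)^4e^{-|u|/p}\dd u\le Cp^{11/2}J^{-1/2}.
\]
Take $J=\lceil Cp^{11}\rceil$ with $C$ large enough. Markov's inequality gives $\Prob[\|V_l-V\|>1/8]\le e^{-p}$. So the procedure falls back on $\kappa$ with probability at most $He^{-p}$.

\paragraph{The total error.}
Each product $(1-V_1)\cdots(1-V_h)\kappa$ expands into $2^h$ signed averages of translates of functions $P^j\kappa$ with $j\le h$. Translations preserve the $L^1$-norm, so $\|\tilde\rho-\kappa\|_{L^1}\le C^H$ for all readings. Falling back on $\kappa$ thus changes the mean density by at most $He^{-p}C^H$ in $L^1$.

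The variables $B_i+N_i$ are independent across sites. Summing their errors,
\[
\TV(\bB+\bN,\lambda)\le n\bigl(8^{-H}+He^{-p}C^H\bigr).
\]
Choose $H=\lceil\log(2n/\varepsilon)\rceil$, and let $p$ be a sufficiently large constant multiple of $H$. The right side is then at most $\varepsilon$, and the number of passes is $HJ\le C\log^{12}(n/\varepsilon)$. The claim follows from \eqref{eq:shift}. \qed

\end{document}
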